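\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\renewcommand{\O}{\mathcal{O}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\cert}{\mathit{cert}}
\newcommand{\tp}{\mathit{tp}}
\newcommand{\is}{\mathit{is}}
\newcommand{\bit}{\mathit{bit}}
\newcommand{\dlliter}{\textit{DL-Lite}_{\mathcal{R}}}
\newcommand{\NEXP}{\mathrm{NExpTime}}
\newcommand{\coNEXP}{\mathrm{coNExpTime}}

\begin{document}

\title{Short Proofs and a Corrected Bound\\ for QDEF in OBDM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Short Proofs and a Corrected Bound for QDEF in OBDM}
\institute{}
\maketitle

\begin{abstract}
Query definability (QDEF) in Ontology-based Data Management (OBDM) asks whether a given set of tuples is the set of certain answers of some query over the ontology. Cima, Croce, and Lenzerini study its combined complexity for $\dlliter$ ontologies and unions of conjunctive queries, with no constants in queries or mappings. They state that it is coNP-complete for LAV mappings, $\Theta_2^p$-complete for GAV mappings, and $\coNEXP$-complete for GLAV mappings. We give a short, self-contained proof of this classification with its last entry corrected: the GLAV case is $\Pi_3^p$-complete. Thus we do not prove the stated $\coNEXP$-hardness; we show that it holds if and only if $\NEXP=\Sigma_3^p$. One argument yields all three upper bounds, and the GLAV lower bound takes three mapping assertions and the empty ontology.
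\end{abstract}

\section{Introduction}

Query definability originates in relational databases, where one is given a database and a set of tuples and looks for a query that returns exactly those tuples~\cite{ANS13,BR17}. The question was later posed in the presence of Description Logic ontologies~\cite{GJS18,Ortiz19}. In Ontology-based Data Management (OBDM), the ontology also has to reach the data through a mapping, and the set of facts that the mapping produces can be exponentially larger than the input.

This paper concerns the main complexity result of Cima, Croce, and Lenzerini~\cite[Theorems~6--8]{CCL21} on this problem. For $\dlliter$ ontologies and unions of conjunctive queries (UCQs), it says that definability is coNP-complete with LAV mappings, $\Theta_2^p$-complete with GAV mappings, and $\coNEXP$-complete with GLAV mappings. Their upper bounds go through query rewriting, first by the ontology and then by the mapping. Their GLAV lower bound is a long reduction from the clique problem for graphs described by circuits.

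That reduction does not establish $\coNEXP$-hardness. It takes the clique size $k$ in unary, and then the clique problem is in NP: guess $k$ node names and evaluate the circuit on each pair. If $k$ is written in binary, the database that the reduction builds, with at least $k(k-1)$ constants, is exponentially large. We show that no other reduction can work unless $\NEXP$ collapses to the polynomial hierarchy. Accordingly, we prove every part of the classification except this hardness claim, and we replace that claim by the exact bound.

The idea is simple. Definability fails when a certain homomorphism exists from the facts produced by the mapping. These facts come in small \emph{blocks} that overlap only in database constants, and there are few constants. So we ask whether \emph{there is} an image for the constants such that \emph{for every} block \emph{there is} an image for the rest of the block. This is a $\Sigma_3^p$ condition, and it can directly express an $\exists\forall\exists$ Boolean formula.

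Most ingredients are known. The homomorphism test for definability is that of~\cite{CCL21}, which follows~\cite{BR17,Ortiz19}, and the canonical structure is standard~\cite{FKMP05,CDLLR07,KLTWZ10}. We prove what we need of both. Finding a homomorphism block by block is an idea of Fagin, Kolaitis, and Popa~\cite{FKP05}. Our setting differs in that constants may move, which accounts for the first quantifier. The other two quantifiers are those behind the $\Pi_2^p$-completeness of checking a tuple-generating dependency~\cite{PS11}. From~\cite{CCL21} we also take the GAV reduction, in a different encoding, and the devices of tabulating clauses in the database and of representing a tuple by a null. A later article~\cite{CCLsep} treats positive and negative examples. We know it only from its abstract, and our comments refer to~\cite{CCL21} alone.

For $\dlliter$ and UCQs, with constant-free queries and mappings and in combined complexity, our results are these.
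\begin{itemize}
\item We derive the upper bounds coNP (LAV), $\Theta_2^p$ (GAV), and $\Pi_3^p$ (GLAV) from one locality lemma, without query rewriting. The last one strengthens the $\coNEXP$ upper bound of~\cite{CCL21}.
\item We prove matching lower bounds under the restrictions considered in~\cite{CCL21}: the ontology is empty, the dataset is one fixed unary tuple, and the query language is either CQ or UCQ. The GLAV reduction uses neither circuits nor clique gadgets.
\end{itemize}

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:frame} turns definability into a homomorphism test. Section~\ref{sec:cert} provides certificates for the test, Section~\ref{sec:exist} proves the classification, and Section~\ref{sec:concl} closes the paper.

\section{Preliminaries}\label{sec:prelim}

We work in the setting of~\cite{CCL21}.

\paragraph{Databases, Datasets, and Queries:}
A database $D$ over a schema $\S$ is a finite set of facts, and $\dom(D)$ is its set of constants. A \emph{$D$-dataset} of arity $n$ is a set $\lambda\subseteq\dom(D)^n$. A \emph{conjunctive query} (CQ) has the form $\{\vec x\mid\exists\vec y.\,\phi\}$, where $\phi$ is a conjunction of constant-free atoms containing all variables of $\vec x$. The list $\vec x$ may repeat variables. A UCQ is a finite union of CQs of equal arity, and $q^X$ is the set of answers of $q$ over a set of atoms $X$.

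A \emph{homomorphism} from $X$ to $Y$ is a map $h$ on terms with $h(X)\subseteq Y$. It need not fix constants. We write $(X,\vec s)\to(Y,\vec t)$ if some homomorphism sends $\vec s$ to $\vec t$.

\paragraph{Syntax and Semantics of $\dlliter$:}
A \emph{basic role} $R$ is an atomic role $P$ or its inverse $P^-$. We put $(P^-)^-=P$ and read $P^-(t,u)$ as $P(u,t)$. A \emph{basic concept} $B$ is an atomic concept $A$ or an expression $\exists R$, which denotes the objects that have an $R$-successor. The atomic concepts include $\top$ and $\bot$, which denote the whole domain and the empty set. An ontology $\O$ is a finite set of inclusions $B\sqsubseteq B'$, $R\sqsubseteq R'$ and disjointness assertions $B\sqsubseteq\neg B'$, $R\sqsubseteq\neg R'$ over a finite alphabet, with the usual semantics. We view interpretations as sets of atoms.

Let $\le$ be the least preorder on basic concepts and basic roles that contains the inclusions of $\O$, has $B\le\top$ for all $B$, and is such that $R\le S$ implies $R^-\le S^-$ and $\exists R\le\exists S$. It is computable in polynomial time, and every model of $\O$ respects it.

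\paragraph{Ontology-based Data Management:}
An \emph{OBDM system} is $\Sigma=\langle\langle\O,\S,\M\rangle,D\rangle$, where the \emph{GLAV mapping} $\M$ is a finite set of assertions $q_\S\to q_\O$. Here $q_\S$ and $q_\O$ are CQs over $\S$ and over the alphabet of $\O$, with the same list $\vec x$. The mapping is \emph{LAV} if every $q_\S$ is one atom without existential variables, and \emph{GAV} if every $q_\O$ is. When displaying an assertion we give only the two bodies; $\vec x$ consists of their common variables.

A \emph{model} of $\Sigma$ is a model $\I$ of $\O$ whose domain contains $\dom(D)$ and in which $q_\S^D\subseteq q_\O^\I$ for every assertion of $\M$. The system is \emph{consistent} if it has a model. For an $n$-ary query $q$, the set $\cert(q)$ of \emph{certain answers} consists of the tuples of $\dom(D)^n$ that lie in $q^\I$ for every model $\I$. It is all of $\dom(D)^n$ when $\Sigma$ is inconsistent.

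\paragraph{Canonical Structure:}
Take an assertion $m\colon q_\S\to\{\vec x\mid\exists\vec z.\,\psi\}$ and a tuple $\vec a\in q_\S^D$. Their \emph{block} is the set of atoms of $\psi$, with $\vec x$ replaced by $\vec a$ and each $z$ in $\vec z$ replaced by a \emph{null} named $\langle m,\vec a,z\rangle$. The union of these blocks is $\M(D)$. We also count $\{\top(d)\}$ as a block for each $d\in\dom(D)$, and write $\A$ for the union of all blocks. The terms of $\A$ are called \emph{roots}. A block has polynomial size and at most $\|\M\|$ nulls, where $\|\M\|$ is the size of $\M$. \emph{Distinct blocks share no null.}

The \emph{elements} of the canonical structure $\C$ are words, each with a \emph{type}:
\begin{itemize}
\item Every root $t$ is an element. Its type $\tp(t)$ consists of all $B$ such that $A\le B$ for some $A(t)\in\A$, or $\exists R\le B$ for some $R(t,u)\in\A$.
\item If $t$ is an element and $\exists R\in\tp(t)$, then $tR$ is an element, and its type is $\tp(tR)=\{B\mid\exists R^-\le B\}$.
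\end{itemize}
The \emph{depth} of an element is the number of roles appended to its root. The atoms of $\C$ are:
\begin{itemize}
\item $A(t)$, for each element $t$ and each atomic $A\in\tp(t)$;
\item $S(t,u)$, whenever $R\le S$ and either $R(t,u)\in\A$ or $u$ is the element $tR$.
\end{itemize}
Thus $\A\subseteq\C$. A \emph{clash} is an atom $\bot(t)\in\C$ or a violation in $\C$ of a disjointness assertion of $\O$.

\begin{lemma}\label{lem:can}
(i) Every homomorphism from $\A$ to a model of $\O$ extends to $\C$.
(ii) $\Sigma$ is consistent if and only if $\C$ has no clash. In that case $\C$ is a model of $\Sigma$, and $\cert(q)=q^\C\cap\dom(D)^n$ for every $n$-ary UCQ $q$.
\end{lemma}

\begin{proof}
(i) Extend the homomorphism $h$ by induction on depth, keeping $h(t)$ in every concept of $\tp(t)$. This holds for roots because the model respects $\le$. For an element $tR$ we have $\exists R\in\tp(t)$, so $h(t)$ has an $R$-successor. Take it as $h(tR)$.

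(ii) First, $t$ belongs to $B$ in $\C$ exactly when $B\in\tp(t)$. For atomic $B$ this is the definition. If $\exists S\in\tp(t)$, then $S(t,tS)\in\C$. Conversely, each role atom is introduced as $S(t,u)$ from some $R\le S$ with $\exists R\in\tp(t)$ and $\exists R^-\in\tp(u)$, whence $\exists S\in\tp(t)$ and $\exists S^-\in\tp(u)$.

Types and role atoms are closed upwards under $\le$, so $\C$ satisfies the inclusions of $\O$. It satisfies $\M$ because it contains $\A$. Hence $\C$ is a model if it has no clash. On the other hand, $\A$ maps to any model $\I$ of $\Sigma$ by a homomorphism fixing the constants, and by (i) so does $\C$. Such a map would carry a clash to $\I$, and it carries each answer in $q^\C\cap\dom(D)^n$ to the same answer in $q^\I$. \qed
\end{proof}

\paragraph{Complexity:}
Hardness refers to polynomial-time many-one reductions. The class $\Theta_2^p$ is polynomial time with logarithmically many queries to an NP oracle. Besides the Cook--Levin theorem, we use three published results:
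\begin{itemize}
\item graph 3-colourability is NP-complete~\cite{GJS76};
\item deciding whether a graph's maximum clique size is odd is $\Theta_2^p$-complete~\cite{Wag87,Wag90};
\item deciding the truth of $\exists\vec x\,\forall\vec y\,\exists\vec z.\,\varphi$, for a propositional 3-CNF $\varphi$, is $\Sigma_3^p$-complete~\cite{Sto76,Wra76}.
\end{itemize}

\section{Framework}\label{sec:frame}

Following~\cite{CCL21}, a query $q$ over $\O$ is a \emph{perfect $\Sigma$-characterization} of $\lambda$ if $\cert(q)=\lambda$. For a mapping language $\mathcal L$ and a query language $\mathcal Q$, we study this problem.

\begin{center}
\fbox{\begin{tabular}{p{0.16\linewidth}p{0.72\linewidth}}
\textsc{Problem}: & \textbf{QDEF}($\dlliter$, $\mathcal L$, $\mathcal Q$)\\
\textsc{Input}: & A system $\Sigma$ whose mapping is in $\mathcal L$, and a $D$-dataset $\lambda$ with its arity $n$ in unary.\\
\textsc{Question}: & Does $\lambda$ have a perfect $\Sigma$-characterization in $\mathcal Q$?
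\end{tabular}}
\end{center}

We may assume $D\neq\emptyset$. Indeed, an empty $D$ gives a trivial yes-instance if $n\ge1$, and if $n=0$ we can add a fact over a fresh predicate without changing the answer.

\begin{definition}
For $\vec c,\vec b\in\dom(D)^n$, write $\vec c\preceq\vec b$ if $(\A,\vec c)\to(\C,\vec b)$.
\end{definition}

\begin{example}
Let $D=\{s(c,d),s'(b)\}$ and $\O=\{A\sqsubseteq\exists P\}$, and let $\M$ copy $s$ to $P$ and $s'$ to $A$. Sending $c$ and $b$ to $b$, and $d$ to $bP$, shows that $c\preceq b$. The image of a constant may thus have to be an element other than a root.
\end{example}

\begin{proposition}\label{prop:test}
The dataset $\lambda$ has no perfect $\Sigma$-characterization in UCQ if and only if
\begin{equation}\tag{$*$}
\begin{gathered}
\text{there is }\vec b\in\dom(D)^n\setminus\lambda\text{ such that}\\
\Sigma\text{ is inconsistent or }\vec c\preceq\vec b\text{ for some }\vec c\in\lambda.
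\end{gathered}
\end{equation}
If $|\lambda|=1$, the same holds for CQ.
\end{proposition}

\begin{proof}
If $\Sigma$ is inconsistent, every query has $\dom(D)^n$ as its certain answers, and the statement follows. So let $\Sigma$ be consistent.

Suppose $(*)$ holds, and let $q$ be a UCQ with $\lambda\subseteq\cert(q)$. By Lemma~\ref{lem:can}, a witness of $\vec c\preceq\vec b$ extends to a homomorphism from $\C$ to $\C$. Since $\vec c\in q^\C$, we get $\vec b\in q^\C$. Hence $\vec b\in\cert(q)\setminus\lambda$.

Suppose $(*)$ fails. Let $q_{\vec c}$ be the CQ with body $\A$ and target list $\vec c$, all terms being read as variables. By Lemma~\ref{lem:can}, $\cert(q_{\vec c})=\{\vec b\mid\vec c\preceq\vec b\}$. For $\vec c\in\lambda$ this set contains $\vec c$ and is contained in $\lambda$. So $\bigcup_{\vec c\in\lambda}q_{\vec c}$ is a perfect characterization, and it is a CQ if $|\lambda|=1$. For $\lambda=\emptyset$, use any CQ with a $\bot$-atom. \qed
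\end{proof}

The lower bounds use a special case. An \emph{endomorphism} is a map $h$ from roots to roots with $h(\M(D))\subseteq\M(D)$.

\begin{corollary}\label{cor:endo}
Let $\O=\emptyset$, and let $\M$ mention neither $\top$ nor $\bot$. Then $\{(c)\}$ has no perfect $\Sigma$-characterization in UCQ (equivalently, in CQ) if and only if some endomorphism sends $c$ to another constant.
\end{corollary}

\begin{proof}
With the roots as its domain, $\M(D)$ is a model of $\Sigma$. By Lemma~\ref{lem:can}(i), $\C$ maps to this model by a homomorphism that fixes the roots. Composing with it turns a witness of $c\preceq b$ into an endomorphism sending $c$ to $b$. Conversely, every endomorphism is a homomorphism from $\A$ to $\C$. Now apply Proposition~\ref{prop:test}. \qed
\end{proof}

\section{Certificates}\label{sec:cert}

Condition $(*)$ refers to the set $\A$, which may be exponentially large, and to the structure $\C$, which may be infinite. The next two lemmas let us test it without building either.

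\begin{lemma}\label{lem:np}
With $\Sigma$ part of the input and elements written as words, the following are in NP: (i) whether a given set of atoms is a block; (ii) whether a given atom is in $\A$, and whether it is in $\C$; (iii) whether $\Sigma$ is inconsistent.
\end{lemma}

\begin{proof}
(i) The blocks $\{\top(d)\}$ are recognized directly. For the others, guess an assertion and a match of its left-hand side in $D$.

(ii) An atom of $\A$ is certified by a block containing it. A word $tR_1\cdots R_k$ with root $t$ and $k\ge1$ is an element exactly when
\[
\exists R_1\in\tp(t)\qquad\text{and}\qquad \exists R_i^-\le\exists R_{i+1}\quad(1\le i<k).
\]
So an atom of $\C$ is certified by one atom of $\A$ and polynomially many tests of $\le$.

(iii) A clash involves only roots, or it occurs at an element $tR$ or between $t$ and $tR$. In the last two cases it recurs for every element that ends in $R$. If $R_i=R_j$ with $i<j$ in a word as above, deleting $R_{i+1}\cdots R_j$ leaves an element with the same last letter. So if there is a clash, there is one at depth at most the number of basic roles. Guess the one or two atoms that witness it, and use (ii) and Lemma~\ref{lem:can}. \qed
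\end{proof}

Let $N=|\dom(D)|\cdot(\|\M\|+1)$, and call an element \emph{short} if its depth is at most $N$. A short element is written with polynomially many symbols.

\begin{lemma}[Locality]\label{lem:local}
We have $\vec c\preceq\vec b$ if and only if there is a map $g$ from $\dom(D)$ to short elements, with $g(\vec c)=\vec b$, such that for every block $\beta$ some extension $g_\beta$ of $g$ sends the nulls of $\beta$ to short elements and satisfies $g_\beta(\beta)\subseteq\C$.
\end{lemma}

\begin{proof}
\textbf{Only-if part.} Let $h$ witness $\vec c\preceq\vec b$. Join two roots by an edge if they occur together in an atom of $\A$. On every connected component that contains no entry of $\vec c$, replace $h$ by the identity. Since $\A\subseteq\C$, the result is still a witness.

Any root $t$ in the remaining components is reached by a simple path from an entry $c_i$ of $\vec c$. Adjacent nulls belong to the same block, so each constant on the path is followed by at most $\|\M\|$ consecutive nulls. The path therefore has at most $N$ vertices. Now $h(c_i)=b_i$ has depth $0$, and the depths of the arguments of an atom of $\C$ differ by at most $1$. So $h(t)$ is short. Take $g$ and the $g_\beta$ to be restrictions of $h$.

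\textbf{If part.} The maps $g_\beta$ agree on the constants, and distinct blocks share no null. Their union is a homomorphism from $\A$ to $\C$ that sends $\vec c$ to $\vec b$. \qed
\end{proof}

\section{Existence}\label{sec:exist}

We treat LAV, GAV, and GLAV mappings in turn. Each upper bound is obtained by deciding $(*)$, which by Proposition~\ref{prop:test} is the complement of QDEF. Each lower bound has $\O=\emptyset$ and $\lambda=\{(c)\}$ and goes through Corollary~\ref{cor:endo}, so it holds for CQ as well as for UCQ.

\begin{theorem}\label{th:lav}
QDEF($\dlliter$, LAV, UCQ) is coNP-complete.
\end{theorem}

\begin{proof}
\emph{Upper bound.} An assertion has at most one block per fact of $D$, so all blocks can be listed in polynomial time. To verify $(*)$ in NP, guess $\vec b\notin\lambda$. Then guess either a certificate of inconsistency, or a tuple $\vec c\in\lambda$, the maps $g$ and $g_\beta$ of Lemma~\ref{lem:local}, and certificates that all atoms of each $g_\beta(\beta)$ are in $\C$ (Lemma~\ref{lem:np}).

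\emph{Lower bound.} Let $G$ be a nonempty graph. In $D$, a binary predicate $s_e$ holds the edges, in both directions, of $G$ and of a disjoint triangle. A binary predicate $s_p$ links a new constant $c$ to each node of $G$, and a new constant $b$ to each node of the triangle. The mapping copies $s_e$ and $s_p$ to roles $E$ and $P$.

Only $c$ and $b$ have $P$-successors. So an endomorphism that moves $c$ sends it to $b$ and maps $G$ to the triangle, which gives a 3-colouring. Conversely, a 3-colouring extends to an endomorphism that sends $c$ to $b$ and fixes $b$ and the triangle. Hence a perfect characterization exists exactly when $G$ is not 3-colourable. \qed
\end{proof}

The other two reductions evaluate 3-CNFs on the left-hand sides of assertions. For $k\ge0$, let $D_k$ be the database with constants $0,1,b,c,a_1,\dots,a_k$ and the following facts:
\begin{itemize}
\item $\bit(0)$, $\bit(1)$, and $\is_d(d)$ for each constant $d$;
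\item $s_\sigma(\tau)$ for all distinct $\sigma,\tau\in\{0,1\}^3$.
\end{itemize}
Translate a clause on variables $v_1,v_2,v_3$ into the atom $s_\sigma(v_1,v_2,v_3)$, where $\sigma_i$ is the value that falsifies the $i$-th literal. For a 3-CNF $\varphi$, let $\widehat\varphi$ be the conjunction of the translations of its clauses. The matches of $\widehat\varphi$ in $D_k$ are exactly the satisfying assignments of $\varphi$.

\begin{theorem}\label{th:gav}
QDEF($\dlliter$, GAV, UCQ) is $\Theta_2^p$-complete.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Each block is one unary or binary atom over $\dom(D)$, so the number $r$ of blocks is polynomially bounded. Whether there are at least $j$ blocks is an NP question, so binary search finds $r$ with logarithmically many queries. One more NP query decides $(*)$: guess $r$ distinct blocks with their certificates, which must then be all the blocks, and continue as in Theorem~\ref{th:lav}.

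\emph{Lower bound} (after~\cite{CCL21}). Let $G=(V,E)$ be a nonempty graph with maximum clique size $\omega$. By the Cook--Levin theorem, we can build 3-CNFs $\varphi_1,\dots,\varphi_{|V|+1}$ such that $\varphi_i$ is satisfiable exactly when $i\le\omega$. Take the database $D_0$ and, for each odd $i\le|V|$, the assertions
\[
\is_c(w)\wedge\widehat\varphi_i\to A_i(w),\qquad\quad
\is_b(w)\wedge\widehat\varphi_{i+1}\to A_i(w),
\]
where $w$ is a fresh variable. If $\omega$ is odd, then $A_\omega$ holds of $c$ alone, so no endomorphism moves $c$. If $\omega$ is even, the same concepts hold of $c$ and $b$, so sending $c$ to $b$ and fixing everything else is an endomorphism. Hence a perfect characterization exists exactly when $\omega$ is odd. \qed
\end{proof}

\begin{theorem}\label{th:glav}
QDEF($\dlliter$, GLAV, UCQ) is $\Pi_3^p$-complete.
\end{theorem}

\begin{proof}
\emph{Upper bound.} The case of $(*)$ in which $\Sigma$ is inconsistent is in NP. By Lemmas~\ref{lem:np} and~\ref{lem:local}, the other case says:
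\begin{quote}
\emph{there are} $\vec c\in\lambda$, $\vec b\in\dom(D)^n\setminus\lambda$, and a map $g$ with $g(\vec c)=\vec b$ such that, \emph{for every} $\beta$ and every certificate that $\beta$ is a block, \emph{there are} an extension $g_\beta$ of $g$ and certificates that all atoms of $g_\beta(\beta)$ are in $\C$.
\end{quote}
The maps take words of depth at most $N$ as values. That these words are elements needs no separate test, since each occurs in a certified atom. All quantified objects have polynomial size, and certificates are checked in polynomial time. So $(*)$ is in $\Sigma_3^p$.

\emph{Lower bound.} Let $\Phi=\exists\vec x\,\forall\vec y\,\exists\vec z.\,\varphi$, where $\varphi$ is a 3-CNF, $\vec x=(x_1,\dots,x_k)$, and $\vec y=(y_1,\dots,y_\ell)$. Take the database $D_k$ and put $\vec a=(a_1,\dots,a_k)$. Using roles $V_0,\dots,V_{k+\ell}$, let
\[
\mathit{star}(t_0,\dots,t_{k+\ell})\;=\;\exists e.\,V_0(e,t_0)\wedge\dots\wedge V_{k+\ell}(e,t_{k+\ell}).
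\]
The mapping has three assertions:
\begin{align*}
\is_0(w)\wedge\is_1(w')&\;\to\;P(w,w'),\\
\is_c(w)\wedge\textstyle\bigwedge_i\is_{a_i}(x_i)\wedge\bigwedge_j\bit(y_j)&\;\to\;\mathit{star}(w,\vec x,\vec y),\\
\is_b(w)\wedge\textstyle\bigwedge_i\bit(x_i)\wedge\bigwedge_j\bit(y_j)\wedge\widehat\varphi(\vec x,\vec y,\vec z)&\;\to\;\mathit{star}(w,\vec x,\vec y).
\end{align*}
With $\vec u$ ranging over $\{0,1\}^k$ and $\vec v$ over $\{0,1\}^\ell$, the last two assertions apply to the tuples in
\[
T=\{(c,\vec a,\vec v)\}\;\cup\;\{(b,\vec u,\vec v)\mid\varphi(\vec u,\vec v,\vec z)\text{ is satisfiable}\}.
\]
So $\M(D)$ has one null $e_\tau$ for each $\tau\in T$, and its atoms are $P(0,1)$ and all the $V_i(e_\tau,\tau_i)$. By Corollary~\ref{cor:endo}, the next claim gives $\Pi_3^p$-hardness.

\begin{claim}
$\Phi$ is true if and only if some endomorphism sends $c$ to another constant.
\end{claim}

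\textbf{Only-if part.} Choose $\vec u$ such that $\varphi(\vec u,\vec v,\vec z)$ is satisfiable for every $\vec v$. Let $h$ send $c$ to $b$ and $\vec a$ to $\vec u$, and fix the other constants. Then $h(T)\subseteq T$, and setting $h(e_\tau)=e_{h(\tau)}$ makes $h$ an endomorphism.

\textbf{If part.} Let $h$ be an endomorphism with $h(c)\ne c$. It fixes $0$ and $1$, because $P(0,1)$ is the only $P$-atom. It sends each $e_\tau$ to some $e_{\tau'}$, because only nulls have $V_0$-successors. The sole $V_i$-successor of $e_{\tau'}$ is $\tau'_i$, so $h(\tau)=\tau'\in T$. In particular, $(h(c),h(\vec a),\vec v)\in T$ for every $\vec v$. As $h(c)\ne c$, these tuples lie in the second part of $T$. Thus $\vec u=h(\vec a)$ is a truth assignment, and $\varphi(\vec u,\vec v,\vec z)$ is satisfiable for every $\vec v$. \qed
\end{proof}

We can now say exactly what remains of~\cite[Theorem~8]{CCL21}.

\begin{corollary}
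QDEF($\dlliter$, GLAV, UCQ) is in $\coNEXP$. It is $\coNEXP$-hard if and only if $\NEXP=\Sigma_3^p$.
\end{corollary}

\begin{proof}
We have $\Pi_3^p\subseteq\coNEXP$, and $\Pi_3^p$ is closed under polynomial-time reductions. So a $\Pi_3^p$-complete problem is $\coNEXP$-hard exactly when the two classes coincide, that is, when their complements do. \qed
\end{proof}

The equality $\NEXP=\Sigma_3^p$ would make the polynomial hierarchy, PSpace, ExpTime, and $\NEXP$ all collapse to $\Sigma_3^p$.

\section{Conclusions}\label{sec:concl}

For $\dlliter$ ontologies and constant-free queries and mappings, UCQ-definability is complete in combined complexity for coNP, $\Theta_2^p$, and $\Pi_3^p$ under LAV, GAV, and GLAV mappings, respectively. The first two results are those of~\cite{CCL21}, and the third corrects its GLAV result. Although $\M(D)$ may be exponentially large, the only choice that its blocks must agree on is the image of the database constants.

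Two questions lie outside our arguments. One is CQ-definability for datasets with several tuples, where Proposition~\ref{prop:test} does not apply. The other is the case of ontologies with functionality assertions, which can identify nulls from different blocks.

\end{document}
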